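\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\newcommand{\1}[1]{{\mathbf{1}\mkern -1.5mu}{\{#1\}}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\IP}{{\mathbb P}}
\newcommand{\IE}{{\mathbb E}}

\title{On recurrent and transient states of $GI/G/\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an integral test that tells which states of an infinite-server queue with renewal arrivals are recurrent, extending Popov's test for Poisson arrivals. It is valid for every unbounded service time if the interarrival time~$\xi$ has a dominatedly varying tail (infinite mean is allowed), a regular tail of Weibull or lognormal type, or an exponential moment. It is also valid for every~$\xi$ under either of two conditions on the tail of the service time. Rare long gaps between arrivals matter: for a family of critical service times, the number of transient states depends on how many of the moments $\IE(\xi\ln_+^j\xi)$ are finite. We also show that, among renewal processes with $\IE\xi<\infty$, only the Poisson process obeys Popov's test for all service times.
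\\[.3cm]\textbf{Keywords:} infinite-server queue, renewal arrivals, transience, integral test, heavy tails
\\[.3cm]\textbf{AMS 2020 subject classifications:} 60K25, 60K05
\end{abstract}

This note is about the $GI/G/\infty$ queue. The $n$th customer arrives at time $T_n=\xi_1+\cdots+\xi_n$ and occupies one of infinitely many servers for a time~$S_n$. Here $(\xi_n)$ and~$(S_n)$ are independent i.i.d.\ sequences, with generic elements $\xi\in(0,\infty)$ and $S\in[0,\infty)$. The state of the queue at time~$t$ is
\[
 Y_t=\#\{n\geq 1: T_n\leq t<T_n+S_n\}.
\]
We assume that~$S$ is unbounded. Then $\limsup Y_t=\infty$, and, since~$Y$ goes up by unit steps, the states visited at arbitrarily large times are those not below $\liminf Y_t$. For Poisson arrivals of rate~$\lambda$, Popov~\cite{Pop} proved that a.s.
\begin{equation}
\label{Popov}
 \liminf_{t\to\infty}Y_t=\min\Big\{k\in\Z_+:
 \int_0^\infty \big(\IE(S\wedge t)\big)^k e^{-\lambda\IE(S\wedge t)}\,dt=\infty\Big\},
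\end{equation}
where $\min\emptyset=\infty$. That proof uses the fact that~$Y_t$ has a Poisson law.

Our aim is to find what replaces~\eqref{Popov} for other arrival processes. Simply putting $\lambda=1/\IE\xi$ in it may give a wrong answer, even for very regular~$S$. Write
\[
 V(t)=\IP[S\geq t],\qquad G(t)=\IP[\xi>t],\qquad m(t)=\IE(\xi\wedge t),
\]
and let $d=\#\{j\geq1: S_j\geq T_j\text{ a.s.}\}$. This number accounts for the customers who cannot possibly have left yet; it is~$0$ whenever~$\xi$ is unbounded. A positive nonincreasing function~$F$ is \emph{dominatedly varying} if $\sup_{t>0}F(t/2)/F(t)<\infty$. Every regularly varying tail has this property.

\begin{theorem}
\label{t_main}
Assume one of the following five conditions:
\begin{itemize}
\item[(a)] $G$ is dominatedly varying;
\item[(b)] $tV(t)/m(t)$ is bounded;
\item[(c)] $tV(t)/m(t)\to\infty$ and $V$ is dominatedly varying;
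\item[(d)] $\IE e^{\varepsilon\xi}<\infty$ for some $\varepsilon>0$;
\item[(e)] $\xi$ is unbounded and has all moments, and, for some $\alpha\in(0,1)$, the function $-t^{-\alpha}\ln G(t)$ is eventually nonincreasing.
\end{itemize}
In cases (a)--(c), put $\rho(t)=V(t)/m(t)$. In cases (d) and~(e), define $\rho(t)>0$ for large~$t$ by
\begin{equation}
\label{root}
 (1-V(t))\,\IE e^{\rho(t)\eta_t}=1,\qquad
 \eta_t=\begin{cases}\xi&\text{in case (d)},\\ \xi\wedge\frac1{V(t)}&\text{in case (e)}.\end{cases}
\end{equation}
Let $\Lambda(y,t)=\int_y^t\rho(s)\,ds$ and $\xi'=\xi\vee x_0$, where~$x_0$ is any sufficiently large constant, and set
\begin{equation}
\label{df_k0}
 k_0=\min\Big\{k\in\Z_+:
 \IE\int_{\xi'}^\infty \Lambda(\xi',t)^k e^{-\Lambda(\xi',t)}\frac{dt}{m(t)}=\infty\Big\}.
\end{equation}
Then
\[
 \liminf_{t\to\infty}Y_t=d+k_0\quad\text{a.s.}
\]
In case~(d), one may replace $\xi'$ by~$x_0$ in~\eqref{df_k0}.
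\end{theorem}

Conditions (a), (d) and~(e) ask nothing of~$S$, while (b) and~(c) ask for no regularity or moments of~$\xi$. Condition~(e) holds for lognormal and heavy-tailed Weibull laws. For Poisson arrivals, \eqref{root} gives $\rho=\lambda V$, and we recover~\eqref{Popov}. The expectation in~\eqref{df_k0} records the effect of a single long gap between arrivals. For pairs of laws outside (a)--(e) we only have the implicit criterion of Lemma~\ref{l_dual} below.

Let us comment on earlier work before turning to the proof. Apart from~\cite{Pop}, the results we know correspond to the case $k=0$, that is, to whether the queue keeps emptying. For Poisson arrivals, see also~\cite{FY}. In general, the largest remaining service time at arrival epochs is a random exchange process in the sense of~\cite{HN}. Its recurrence criterion for constant~$\xi$ goes back to Kesten's appendix to~\cite{Lam}, and Zerner~\cite{Zer} extended it to bounded~$\xi$ under a regularity condition on~$V$. For the related random difference equation, Alsmeyer, Buraczewski and Iksanov~\cite{ABI} allow unbounded~$\xi$; in our notation, they treat the cases where $tV(t)$ stays away from~$\IE\xi$ on one side. For integer~$\xi$ with finite mean, Gallo and Garcia~\cite{GG} give conditions of that kind, together with an exact but implicit series criterion. Our Lemma~\ref{l_dual} is the natural common extension of that criterion and of the first moment argument in~\cite{Pop}, and Jensen's inequality is used in~\cite{GG} much as in our Lemma~\ref{l_lower}. The use of the truncated mean~$m$ follows Erickson~\cite{Eri}, and~\eqref{root} comes from the classical Cram\'er--Lundberg change of measure.

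The proof needs four lemmas. Throughout, $k\in\Z_+$ is fixed, and $x_0\geq1$ is large, so that in particular $V(x_0)\leq\frac12$. We call a nondecreasing function $h\geq 0$ on $[x_0,\infty)$ \emph{integrable} if it is finite and $\IE h(\xi')<\infty$. This property is unaffected by increasing~$x_0$, and it implies that $G(x)h(x)\to0$. The letter~$C$ denotes positive constants that may depend on the two laws and on parameters already fixed, but not on $x,y,z,t$, nor on the auxiliary parameters~$N$ and~$x_1$ used below.

Under~$\IP_y$, let $Z_n=y+T_n$, $n\geq0$, where $T_0=0$. Given this walk, \emph{mark} each index~$n$ independently with probability~$V(Z_n)$. Let~$\nu_k$ be the number of $n\geq0$ such that at most~$k$ of the indices $0,\ldots,n-1$ are marked, and put $u_k(y)=\IE_y\nu_k$. As~$V$ is nonincreasing, $u_k$ is nondecreasing and $u_k\geq 1/V$.

\begin{lemma}
\label{l_dual}
For any laws of $\xi$ and~$S$, $\liminf Y_t$ is a.s.\ a constant not less than~$d$. It exceeds $d+k$ if and only if $u_k$ is integrable.
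\end{lemma}

\begin{proof}
Let $Y^-_n=\#\{i\leq n:S_i\geq T_{n+1}-T_i\}$ be the state just before~$T_{n+1}$. Since~$Y$ does not increase between arrivals, $\liminf Y_t=\liminf Y_n^-$, which is constant by the Hewitt--Savage law. Let $A_n=\{Y_n^-\leq l\}$. Discarding the first~$i$ customers from~$Y_n^-$, we see that $\IP[A_i\cap A_n]\leq\IP[A_i]\IP[A_{n-i}]$ for $i<n$. If $\sum\IP[A_n]=\infty$, the Kochen--Stone lemma~\cite{KS} therefore gives
\[
 \IP[A_n\text{ i.o.}]\geq\limsup_{n\to\infty}
 \frac{(\sum_{i\leq n}\IP[A_i])^2}{\sum_{i,j\leq n}\IP[A_i\cap A_j]}\geq\frac12 .
\]
Together with the Borel--Cantelli lemma, this shows that $\liminf Y_t>l$ if and only if $\sum\IP[A_n]<\infty$.

By time reversal, $Y_n^-$ has the law of $\#\{j\leq n:S_j\geq T_j\}$. Hence $Y_n^-\geq d$ for $n\geq d$, and
\[
 \sum_{n\geq d}\IP[Y_n^-\leq d+k]=\IE u_k(T_{d+1}).
\]
If~$\xi$ is unbounded, then $d=0$ and we are done. If~$\xi$ is bounded, it remains to check that $\IE u_k(T_{d+1})<\infty$ makes~$u_k$ finite everywhere. By the definition of~$d$, there is then an~$x$ with $V(x)<1$ and $u_k(x)<\infty$. Now iterate the bound $u_k(x)\geq(1-V(x))G(\varepsilon)u_k(x+\varepsilon)$ with a small $\varepsilon>0$.
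\end{proof}

We will compare the positions of the marks with a Poisson process. A \emph{rate} is a positive nonincreasing function~$f$ on $[x_0,\infty)$, and $\Lambda_f(y,t)=\int_y^tf(s)\,ds$. Let $X_k^f(y)$ be the $(k+1)$th point to the right of~$y$ in a Poisson process of intensity~$f$, or~$\infty$ if there is no such point. Thus, for $t\geq y$,
\[
 \IP[X_k^f(y)>t]=P_k(\Lambda_f(y,t)),\qquad\text{where }P_k(s)=e^{-s}\sum_{j=0}^k\frac{s^j}{j!}.
\]
The function~$P_k$ is decreasing, and convex on $[k,\infty)$. We will often use that
\begin{equation}
\label{Pk}
 e^{-s}P_k(t)\leq P_k(s+t)\leq P_k(s)P_k(t),\qquad
 P_k(s)\leq Ce^{-\theta s}\ \text{ for fixed }\theta<1.
\end{equation}
Define $g_k^f(y)=\IE[1/V(X_k^f(y))]$, with $1/V(\infty)=\infty$. This quantity is nondecreasing in~$y$ and~$k$, and is at least $1/V(y)$. For $t\geq y$ and rates $f\leq f'$, we have
\begin{equation}
\label{g_compare}
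 g_k^f(t)\leq e^{\Lambda_f(y,t)}g_k^f(y),\qquad
 g_k^{f'}\leq g_k^f\leq\exp\Big(\int_{x_0}^\infty(f'-f)\Big)g_k^{f'}.
\end{equation}
If $\int^\infty f=\infty$, then
\begin{equation}
\label{g_formula}
 g_k^f(y)=\frac1{k!}\int_y^\infty\Lambda_f(y,t)^ke^{-\Lambda_f(y,t)}\frac{f(t)}{V(t)}\,dt.
\end{equation}

In all five cases~$\rho$ is a rate comparable to~$V/m$. Indeed, in cases (d) and~(e), Jensen's inequality gives $\rho\leq CV$, and then dominated convergence gives $\rho\sim V/\IE\xi$. By \eqref{g_compare} and~\eqref{g_formula}, $k<k_0$ if and only if $g_k^\rho$ is integrable. (If $\int^\infty\rho<\infty$, then $g_k^\rho=\infty$, and $k_0=0$ because $m(t)\leq t$.) So, by Lemma~\ref{l_dual}, what we have to prove is that
\begin{equation}
\label{goal}
 u_k\text{ is integrable}\quad\Longleftrightarrow\quad g_k^\rho\text{ is integrable}.
\end{equation}

The next two lemmas bound~$u_k$ from both sides, without using any of (a)--(e). Put $W=-\ln(1-V)$ and $w=W/m$.

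\begin{lemma}
\label{l_lower}
For $y\geq x_0$, we have $u_k(y)\geq e^{-k-yw(y)}g_k^w(y)$.
\end{lemma}

\begin{proof}
Let~$X^*$ be the position of the walk at its $(k+1)$th mark, or~$\infty$ if there is none, and let $\Sigma_t=\sum_{n\geq 0}W(Z_n)\1{Z_n\leq t}$. Then
\begin{equation}
\label{Xstar}
 u_k(y)\geq\IE_y[1/V(X^*)],\qquad \IP_y[X^*>t]\geq\IE_yP_k(\Sigma_t).
\end{equation}
For the first inequality we may assume that $X^*<\infty$ a.s.; then $\IE_y[1/V(X^*)]$ is the expected number of~$n$ preceded by exactly~$k$ marks. For the second one, note that a Bernoulli($V$) variable is dominated by a Poisson($W$) variable.

Put $\tau(s)=y/m(y)+\int_y^{y+s}dx/m(x)$ for $s\geq0$, and $\tau(s)=0$ for $s<0$. For $s\geq0$,
\[
 \tau(s)-\IE\tau(s-\xi)\geq\frac{yG(s)+m(s)}{m(y+s)}\geq1.
\]
Telescoping gives $\sum_{n\geq0}\IP[T_n\leq s]\leq\tau(s)$. Since~$W$ is nonincreasing, it follows that $\IE_y\Sigma_t\leq yw(y)+\Lambda_w(y,t)$. By Jensen's inequality and~\eqref{Pk},
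\[
 \IP_y[X^*>t]\geq P_k(k+\IE_y\Sigma_t)\geq e^{-k-yw(y)}\IP[X_k^w(y)>t]
\]
for all $t\geq y$. The claim follows because $1/V$ is nondecreasing.
\end{proof}

For the upper bound we choose a Borel cutoff $c(x)\in(0,\infty]$ and call the step from~$Z_n$ \emph{long} if $\xi_{n+1}>c(Z_n)$. Let~$\zeta$ be the number of $n\in[0,\nu_k)$ such that none of the first~$n$ steps is long. Put $u^N(y)=\IE_y(\nu_k\wedge N)$, a bounded nondecreasing function. Restarting the walk after its first long step and forgetting the earlier marks, we obtain
\begin{equation}
\label{restart}
 u^N(y)\leq\IE_y\sum_{n<\zeta}\big(1+b(Z_n)\big),\qquad
 b(x)=\IE[u^N(x+\xi);\,\xi>c(x)].
\end{equation}

\begin{lemma}
\label{l_upper}
Let $f$ be a rate such that
\begin{equation}
\label{subroot}
 (1-V(x))\,\IE[e^{f(x)\xi};\,\xi\leq c(x)]\leq1\quad\text{for all }x\geq x_0.
\end{equation}
Then, for $t\geq y\geq x_0$,
\[
 \IE_y\zeta\leq3^kg_k^f(y),\qquad
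 \IP_y[Z_n\geq t\text{ for some }n<\zeta]\leq3^kP_k(\Lambda_f(y,t)).
\]
\end{lemma}

\begin{proof}
Let~$h$ be either $1/V$ or the indicator of $[t,\infty]$. Put $h_{-1}=h$ and $h_j(x)=\IE h(X_j^f(x))$ for $0\leq j\leq k$; we may assume that these functions are finite. According to whether $(x,x+s]$ contains a Poisson point,
\[
 h_j(x)\geq e^{-\Lambda_f(x,x+s)}h_j(x+s)+\big(1-e^{-\Lambda_f(x,x+s)}\big)h_{j-1}(x).
\]
Hence $h_j(x+s)\leq h_{j-1}(x)+e^{f(x)s}(h_j(x)-h_{j-1}(x))$. So, by~\eqref{subroot}, the function $\bar h_j(x)=\IE[h_j(x+\xi);\,\xi\leq c(x)]$ satisfies
\[
 (1-V)\bar h_j\leq h_j-Vh_{j-1}.
\]
In particular $\bar h_j\leq2h_j$, and therefore
\[
 3^j(1-V)\bar h_j+3^{j-1}V\bar h_{j-1}\leq3^jh_j-Vh\qquad\text{for }j\geq1.
\]
Let~$J_n$ be~$k$ minus the number of marks among $0,\ldots,n-1$. The last two displays show that
\[
 3^{J_n}h_{J_n}(Z_n)\1{n<\zeta}+\sum_{i<n\wedge\zeta}V(Z_i)h(Z_i)
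\]
is a nonnegative supermartingale, which starts from $3^kh_k(y)$. With $h=1/V$ this gives the first bound. With the other choice we have $h_j=1$ on $[t,\infty)$, and the maximal inequality gives the second bound.
\end{proof}

The last lemma allows us to disregard the points where $xf(x)$ is large. For $K>0$ put $R_K=2e^{\Gamma/K}$, where~$\Gamma$ is a sum of $k+1$ independent Exp(1) variables. Note that $\IE R_K^\beta<\infty$ for $\beta<K$.

\begin{lemma}
\label{l_dilate}
Let $f$ be a rate, let $x_1\geq x_0$, and let $0\leq h\leq H$ be nondecreasing functions on $[x_1,\infty)$. Put $g(y)=\IE h(X_k^f(y))$, with $h(\infty)=\sup h$. If $g(x)\leq H(x)$ for all $x\geq x_1$ such that $xf(x)\leq K$, then $g(y)\leq\IE H(R_Ky)$ for all $y\geq x_1$.
\end{lemma}

\begin{proof}
Let $X=X_k^f(y)$ and $z=\inf\{x\geq y:xf(x)\leq K\}$. Since $f(x)>K/x$ on $[y,z)$, the variable $X\wedge z$ is stochastically dominated by $ye^{\Gamma/K}$. If $z<\infty$, then $\IE[h(X)\mid X>z]\leq g(z)\leq H(2z)$ by monotonicity. Thus $g(y)\leq\IE H(2(X\wedge z))\leq\IE H(R_Ky)$.
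\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
We start with a construction common to the first three cases. Let $\varphi(x)>0$ be the solution of
\[
 \varphi(x)m(x)+D(x)=V(x),\qquad\text{where }
 D(x)=\IE\big(e^{\varphi(x)(\xi\wedge\frac{x}{16})}-1\big)^2.
\]
For a fixed value of~$\varphi$ the left-hand side is nondecreasing in~$x$, so~$\varphi$ is a rate. Also, $\varphi\leq V/m\leq w$. Since $e^s\leq1+s+(e^s-1)^2$ for $s\geq 0$, condition~\eqref{subroot} holds with $f=\varphi$ and $c(x)=x/16$. Let $M=\IE[u^N(17\xi);\,\xi>x_1/16]$. By~\eqref{restart} and Lemma~\ref{l_upper}, $u^N\leq3^k(1+M)g_k^\varphi$ on $[x_1,\infty)$. If $g_k^\varphi(17\,\cdot)$ is integrable and~$x_1$ is large, this gives $M\leq(1+M)/2$, so $M\leq 1$ for every~$N$. Letting $N\to\infty$, we conclude that
\begin{equation}
\label{suff}
 g_k^\varphi(17\,\cdot)\text{ is integrable}\quad\Longrightarrow\quad u_k\text{ is integrable}.
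\end{equation}
Next, $W\leq V+V^2$, $D\leq\frac12$, and $\varphi(x) m(x)\leq16\varphi(x) m(x/16)\leq16\sqrt{D(x)}$. Consequently,
\begin{equation}
\label{w-phi}
 w-\varphi\leq CD/m.
\end{equation}
For any fixed~$K$, it follows that
\begin{equation}
\label{moderate}
 x\varphi(x)\leq K\quad\Longrightarrow\quad
 D(x)\leq C\frac{\IE(\xi\wedge x)^2}{x^2}\ \text{ and }\ xw(x)\leq C.
\end{equation}

\smallskip\noindent\emph{Case (c).}
By~\eqref{moderate}, $x\varphi(x)\to\infty$. Dominated variation gives a $\beta>0$ such that $V(y)\leq Ca^\beta V(ay)$ for all $a\geq1$. Lemma~\ref{l_dilate} with $h=H=1/V$ and $K>\beta$ then shows that $1/V\leq g_k^\rho\leq g_k^\varphi\leq C/V$ for large arguments. In view of~\eqref{suff} and $u_k\geq1/V$, both sides of~\eqref{goal} are equivalent to the integrability of~$1/V$.

\smallskip\noindent\emph{Case (b).}
Suppose first that $\IE\xi=\infty$. Both $m(t)$ and $t/m(t)$ are nondecreasing, so for every~$y$
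\[
 \IE\Big[\frac{\xi}{m(\xi)};\,\xi>y\Big]\geq\lim_{t\to\infty}\frac{\IE[\xi\wedge t;\,\xi>y]}{m(t)}=1.
\]
Thus $\IE[\xi/m(\xi)]=\infty$, the function $1/V$ is not integrable, and both sides of~\eqref{goal} fail. If $\IE\xi<\infty$, then $\int^\infty(w-\varphi)<\infty$ by \eqref{w-phi} and~\eqref{moderate}, because $\int_0^\infty(\xi\wedge x)^2x^{-2}\,dx=2\xi$. Now~\eqref{g_compare} and Lemma~\ref{l_lower} give
\[
 g_k^\rho(y)\leq g_k^\varphi(17y)\leq Cg_k^w(y)\leq C\min\{g_k^\rho(y),u_k(y)\},
\]
and~\eqref{goal} follows from~\eqref{suff}.

\smallskip\noindent\emph{Case (a).}
Choose $\beta>0$ such that $G(t/a)\leq Ca^\beta G(t)$ for all $a\geq1$, and fix $K>\beta$. Then $\IE h(a\xi')\leq Ca^\beta\IE h(\xi')$ for nondecreasing $h\geq0$. So, if~$h$ is integrable, then $h(17\,\cdot)$ and $\IE h(R_K\,\cdot)$ are integrable too.

Each side of~\eqref{goal} implies that~$g_k^w$ is integrable: the left one by Lemmas~\ref{l_lower} and~\ref{l_dilate} (with $H=e^{k+K}u_k$), and the right one because $w\geq\rho$. Conversely, the integrability of~$g_k^\varphi$ implies both sides. It therefore suffices to assume that~$g_k^w$ is integrable and to prove the same for~$g_k^\varphi$. The difficulty is that $\int^\infty(w-\varphi)$ may now be infinite.

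Define
\[
 \ell(y)=\int_y^\infty P_k(\Lambda_w(y,t))\frac{dt}{m(t)}.
\]
By~\eqref{g_formula}, $\ell\leq(k+1)g_k^w$, so $G(x)\ell(x)\to0$. We are going to bound integrals of $w-\varphi$ by integrals of $1/(m\ell)$. For $A\geq0$ and $0<v\leq\frac1{16}$,
\[
 (e^{Av}-1)^2\leq Cv^{3/2}+v^{\beta+1}e^{A/4}.
\]
Indeed, if $v^{\beta+1}\geq e^{-A/8}$, we bound the left-hand side by~$e^{A/8}$; otherwise $A\leq8(\beta+1)\ln(1/v)$, and it is at most $Cv^2\ln^2v$. Also,
\[
 \IE(1\wedge\tfrac\xi x)^{\beta+1}=(\beta+1)\int_0^1s^\beta G(sx)\,ds\leq CG(x).
\]
Therefore,
\begin{equation}
\label{D_bound}
 D(x)\leq C\,\IE(1\wedge\tfrac\xi x)^{3/2}+CG(x)e^{x\varphi(x)/4}.
\end{equation}
For the first term, Fubini's theorem gives
\begin{equation}
\label{first_term}
 \int_y^t\IE(1\wedge\tfrac\xi x)^{3/2}\frac{dx}{m(x)}
 \leq3\int_0^t\frac{G(s)\,ds}{m(s\vee y)}=3+3\int_y^t\frac{G(s)}{m(s)}\,ds.
\end{equation}
To handle the second term, let $\delta>0$ and call~$x$ a \emph{wall} if
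\[
 xG(x)e^{x\varphi(x)/4}\geq\delta m(x).
\]
By~\eqref{Pk},
\[
 \ell(x/2)\leq\frac x{m(x)}+P_k\big(x\varphi(x)/2\big)\ell(x)
 \leq\frac x{m(x)}+Ce^{-x\varphi(x)/4}\ell(x).
\]
Hence, if~$x_1$ is large enough (depending on~$\delta$), then for $x\geq x_1$ we have $G(x)\leq\delta/\ell(x)$, and
\begin{equation}
\label{second_term}
 G(x)e^{x\varphi(x)/4}\leq\frac{2\delta}{\ell(x/2)}\qquad\text{unless $x$ is a wall}.
\end{equation}

Take $y\geq x_1$ with $y\varphi(y)\leq K$, and let $z\leq\infty$ be the infimum of the walls in $[4y,\infty)$. If~$z$ is finite, it is itself a wall, as~$G$ and~$\varphi$ are nonincreasing. By~\eqref{moderate}, $\Lambda_w(y,4y)\leq C$. Combining this with \eqref{w-phi} and \eqref{D_bound}--\eqref{second_term}, we find that
\begin{equation}
\label{budget}
 \int_y^t(w-\varphi)\leq C+C_1\delta\int_y^t\frac{ds}{m(s)\ell(s)}\qquad\text{for }y\leq t<z,
\end{equation}
where~$C_1$ does not depend on~$\delta$. Fix $\delta=1/(2C_1)$.

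The next step is in the spirit of Khas'minskii's lemma. Let $I(t)=\int_t^\infty P_k(\Lambda_w(y,s))\,ds/m(s)$, so that $I(y)=\ell(y)$. By~\eqref{Pk}, $I\leq-I'm\ell$, and so the last integral in~\eqref{budget} is at most $\ln(I(y)/I(t))$. Writing $X=X_k^\varphi(y)$ and using~\eqref{Pk} again, we get
\[
 B:=\int_y^z\IP[X>t]\frac{dt}{m(t)}
 \leq C\int_y^\infty(-I'(t))\Big(\frac{I(y)}{I(t)}\Big)^{1/2}dt\leq C\ell(y).
\]
Since $\varphi/V\leq1/m$, we have $\IE[1/V(X);\,X\leq z,\,X<\infty]\leq B$. If $z=\infty$, then $B<\infty$ implies that $X<\infty$ a.s. If $z<\infty$, then $z$ is a wall and $z/4\geq y$, so
\[
 \IP[X>z]\leq\IP[X>z/2]\,P_k\big(z\varphi(z)/2\big)
 \leq C\,\IP[X>z/2]\frac{zG(z)}{m(z)}\leq CG(z)B.
\]
Now put $g^N(x)=\IE[N\wedge(1/V(X_k^\varphi(x)))]$ and $M=\sup_{x\geq x_1}G(x)g^N(x)<\infty$. We have shown that
\[
 g^N(y)\leq B+CMB\leq C(1+M)g_k^w(y)
\]
for all $y\geq x_1$ with $y\varphi(y)\leq K$. By Lemma~\ref{l_dilate}, $g^N\leq C(1+M)\hat g$ on all of $[x_1,\infty)$, where $\hat g=\IE g_k^w(R_K\,\cdot)$ is integrable. Since $G\hat g\to0$, taking~$x_1$ large gives $M\leq(1+M)/2$ for every~$N$. Letting $N\to\infty$, we obtain $g_k^\varphi\leq C\hat g$ on $[x_1,\infty)$, as required.

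\smallskip\noindent\emph{Cases (d) and (e): the lower bound.}
We show that $u_k\geq C^{-1}g_k^\rho$. Under a new law~$\widetilde\IP$, let the walk start at~$y$, and let its step from~$x$ have density $(1-V(x))e^{\rho(x)\eta_x}$ with respect to the law of~$\xi$. This density is at least~$\frac12$, so the expected number of visits to any unit interval is at most~$C$. For large~$x_0$, the density is at most $e^{\varepsilon\xi/2}$ in case~(d), and at most~$C$ in case~(e). Hence the conditional probability that a step exceeds~$s$ is bounded by a function~$r(s)$ with $\int_0^\infty(1+s)r(s)\,ds<\infty$.

Fix $t>y$, and write $\Lambda=\Lambda(y,t)$, $\rho_t(x)=\rho(x)\1{x\leq t}$ and $\Theta=\sum_n\rho_t(Z_n)\xi_{n+1}$. Then
\[
 0\leq\Theta-\Lambda=\sum_{n\geq0}\int_0^{\xi_{n+1}}\big(\rho_t(Z_n)-\rho_t(Z_n+s)\big)\,ds,
\]
and so, by telescoping,
\[
 \widetilde\IE(\Theta-\Lambda)\leq C\int_0^\infty r(s)\sum_{i\geq0}
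 \big(\rho_t(y+i)-\rho_t(y+i+1+\lceil s\rceil)\big)\,ds\leq C.
\]
Next, let $a\in(0,1)$, and keep in~$\Theta$ only the terms for which $W(Z_0)+\cdots+W(Z_n)\leq a\Lambda$. As $\rho\leq CW$, the resulting sum has mean at most $Ca\Lambda$. On $\{\Sigma_t\leq a\Lambda\}$ it equals $\Theta\geq\Lambda$, so $\widetilde\IP[\Sigma_t\leq a\Lambda]\leq Ca$. Thus, for a small fixed~$a$, the event $\{\Theta\leq\Lambda+C,\ \Sigma_t\geq a\Lambda\}$ has $\widetilde\IP$-probability at least~$\frac12$. Changing the measure up to the first passage over~$t$, we obtain
\[
 \IE_yP_k(\Sigma_t)\geq\widetilde\IE\Big[e^{-\Theta}\sum_{j=0}^k\frac{\Sigma_t^j}{j!}\Big]\geq C^{-1}P_k(\Lambda),
\]
and the lower bound follows from~\eqref{Xstar}.

\smallskip\noindent\emph{Case (d): the upper bound.}
Lemma~\ref{l_upper} with $f=\rho$ and $c=\infty$ gives $u_k\leq3^kg_k^\rho$, which proves~\eqref{goal}. By~\eqref{g_compare}, $g_k^\rho(y)\leq e^{o(y)}g_k^\rho(x_0)$. So~$g_k^\rho$ is integrable if and only if $g_k^\rho(x_0)<\infty$, which is the last assertion of the theorem.

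\smallskip\noindent\emph{Case (e): the upper bound.}
Let $Q=-\ln G$, and choose~$t_0$ so that $Q(t)/t^\alpha$ is positive and nonincreasing on $[t_0,\infty)$; we take $x_0\geq t_0$. On that half-line~$Q$ is continuous and $Q(t)/t$ decreases to~$0$. Assume that~$g_k^\rho$ is integrable. By~\eqref{g_formula}, $g_k^\rho(y)$ is comparable to $\int_y^\infty P_k(\Lambda(y,t))\,dt$. With the convention $\Lambda(y,t)=0$ for $y>t$, our assumption is therefore equivalent to
\begin{equation}
\label{e_cond}
 \int_{x_0}^\infty\IE P_k(\Lambda(\xi',t))\,dt<\infty.
\end{equation}

We first check that~\eqref{e_cond} survives when $V(x)$ is replaced on $[x_0,\infty)$ by $V_*(x)=\min\{V(x),8(\IE\xi)Q(x)/x\}$. Let $\rho_*,\Lambda_*$ correspond to~$V_*$; for large~$x_0$ we have $\rho_*\geq V_*/(2\IE\xi)$. Fix~$t$ such that $V_*\neq V$ somewhere in $[x_0,t]$, let~$z$ be the supremum of such points, and put $q=Q(z)/z$. Then $\rho_*\geq4q$ on $[x_0,z)$ and $\rho_*=\rho$ on $(z,t]$. Also, $G(s)\leq e^{-qs}$ on $[x_0,z]$, so $\IE e^{2q(\xi'\wedge z)}\leq e^{2Q(x_0)}+2e^{qz}$. By~\eqref{Pk},
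\begin{align*}
 \IE[P_k(\Lambda_*(\xi',t));\,\xi'\leq z]
 &\leq CP_k(\Lambda(z,t))\,\IE[e^{-2q(z-\xi')};\,\xi'\leq z]\\
 &\leq CP_k(\Lambda(z,t))G(z)\leq C\,\IE P_k(\Lambda(\xi',t)).
\end{align*}
On $\{\xi'>z\}$ nothing changes, so~\eqref{e_cond} holds for~$\Lambda_*$. Lowering~$V$ increases~$u_k$, so we may assume from now on that $\rho(x)\leq CQ(x)/x\leq Cx^{\alpha-1}$.

Put $\kappa=\sqrt\alpha$ and, increasing~$x_0$ when needed, define $c(x)\geq t_0$ by $\kappa Q(c(x))/c(x)=\rho(x)$. Fix $p>1/(1-\alpha)$. Then $f=\rho-\rho^p$ is a rate, and $\int^\infty(\rho-f)<\infty$. As~$\xi$ has all moments, at the point~$x$ we have
\[
 \IE[e^{\rho\xi};\,1/V<\xi\leq c]\leq\IE[e^{\kappa Q(\xi)};\,\xi>1/V]
 =\frac{G(1/V)^{1-\kappa}}{1-\kappa}=o(\rho^p).
\]
Moreover, $\IE e^{f\eta_x}\leq\IE e^{\rho\eta_x}-\rho^p\,\IE\eta_x$. So~\eqref{subroot} holds if~$x_0$ is large.

Now consider the long steps. The bound $\rho(x)\leq CQ(x)/x$ and the monotonicity of $Q(t)/t^\alpha$ imply that $c(x)\geq\theta x$ for some $\theta>0$. For $s\geq c(x)$, the same monotonicity gives the two estimates
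\begin{align*}
 Q(s+x)-Q(s)&\leq\alpha xQ(s)/s\leq\kappa x\rho(x),\\
 Q(s+x)-Q(s)&\leq Q(x)\frac{(s+x)^\alpha-s^\alpha}{x^\alpha}
 \leq\big((1+\theta)^\alpha-\theta^\alpha\big)Q(x).
\end{align*}
Thus there is $\gamma\in(0,1)$ such that $G(s)\leq\sigma(x)G(s+x)$ for all $s\geq c(x)$, where
\[
 \sigma(x)=\exp\big(\gamma\min\{x\rho(x),Q(x)\}\big).
\]
Since~$u^N$ is nondecreasing, the function~$b$ in~\eqref{restart} satisfies $b\leq M\sigma$ on $[x_1,\infty)$, now with $M=\IE[u^N(\xi);\,\xi>x_1]$.

The function $\min\{\rho(x),Q(x)/x\}$ is nonincreasing, so
\begin{equation}
\label{sigma}
 \sigma(t)\leq\sigma(s)e^{\gamma\Lambda(s,t)}\qquad\text{for }t\geq s\geq x_0.
\end{equation}
By Lemma~\ref{l_upper} and the strong Markov property, the expected number of $n<\zeta$ with $Z_n\in[t,t+1]$ is at most $CP_k(\Lambda(y,t))$. Therefore, \eqref{restart} and~\eqref{sigma} yield, for $y\geq x_1$,
\[
 u^N(y)\leq C(1+M)\Big(\sigma(y)+\int_y^\infty\sigma(t)P_k(\Lambda(y,t))\,dt\Big).
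\]
Let $\delta=(1-\gamma)/2$. For $t\leq y/\delta$, the integrand is at most $C\sigma(y)$ by~\eqref{sigma}. For $t>y/\delta$, by~\eqref{Pk}, it is at most
\[
 P_k(\Lambda(y,\delta t))\,P_k\big((1-\delta)t\rho(t)\big)e^{\gamma t\rho(t)}\leq CP_k(\Lambda(y,\delta t)).
\]
Hence $u^N(y)\leq C(1+M)\big(ye^{\gamma Q(y)}+g_k^\rho(y)\big)$. The function $ye^{\gamma Q(y)}$ is integrable by H\"older's inequality, because $\IE e^{aQ(\xi)}<\infty$ for all $a<1$. As before, a large~$x_1$ gives $M\leq1$ for every~$N$, and so~$u_k$ is integrable. This proves~\eqref{goal} in the last remaining case.
\end{proof}

Let us see what the test says in two concrete situations. The first is the example used in~\cite{Pop} to show that recurrent and transient states can coexist: with Poisson arrivals, it has $\lceil b\rceil-1$ transient states. With renewal arrivals, each of these states needs one more logarithmic moment of~$\xi$ to stay transient. In the second situation there is no coexistence, whatever the service time.

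\begin{corollary}
\label{c_examples}
\begin{itemize}
\item[(i)] Let $\IE\xi=1$ and $V(t)=\frac1t+\frac b{t\ln t}$ for large~$t$, where $b>0$. Then a.s.
\[
 \liminf_{t\to\infty}Y_t=\min\big\{k\in\Z_+:k\geq b-1\text{ or }\IE(\xi\ln_+^{k+1}\xi)=\infty\big\}.
\]
\item[(ii)] Let $G$ be regularly varying with index in $(-1,0]$. Then a.s.\ $Y_t\to\infty$ if $\IE[1/V(\xi)]<\infty$, and $\liminf Y_t=0$ otherwise.
\end{itemize}
In (i), the number~$d$ has to be added to the right-hand side if it is nonzero.
\end{corollary}

\begin{proof}
(i) We are in case~(b). If $\IE(\xi\ln_+\xi)<\infty$, then $\int^\infty(1-m(t))\,dt/t<\infty$, and so $\Lambda(y,t)=\ln\frac ty+b\ln\frac{\ln t}{\ln y}+O(1)$. Summing~\eqref{g_formula} over $0,\ldots,k$ and substituting $t=ye^s$, we see that $g_k^\rho(y)$ is comparable to
\[
 y\int_0^\infty(1+s)^k\Big(1+\frac s{\ln y}\Big)^{-b}ds.
\]
This is infinite for $k\geq b-1$, and of order $y\ln^{k+1}y$ otherwise.

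If $\IE(\xi\ln_+\xi)=\infty$, we must show that~$g_0^\rho$ is not integrable. Let $\varepsilon(y)=\IE[\xi;\,\xi>y]$ and $a(y)=\varepsilon(y)+1/\ln y$. For $t\geq y$ we have $t\rho(t)\leq1+Ca(y)$, whence $g_0^\rho(y)\geq y/(Ca(y))$. Therefore $\IE[g_0^\rho(\xi);\,\xi>y]\geq\varepsilon(y)/(Ca(y))$. Were~$g_0^\rho$ integrable, we would have $\varepsilon(y)\leq1/\ln y$ for large~$y$, and then $g_0^\rho(y)\geq C^{-1}y\ln y$, a contradiction.

(ii) We are in case~(a), and $d=0$. If $1/V$ is not integrable, then neither is~$g_0^\rho$. If it is, then $G/V\to0$, and $t\rho(t)\to\infty$ because $m(t)\leq CtG(t)$ by Karamata's theorem. Lemma~\ref{l_dilate} then gives $g_k^\rho(y)\leq\IE[1/V(R_Ky)]$ for large~$y$, and this function is integrable when~$K$ is large.
\end{proof}

In Corollary~\ref{c_examples}(i), mild moment assumptions bring back the Poisson value of~$k_0$. One may wonder whether strong enough assumptions on~$\xi$ would do so for all service times at once. The answer is negative.

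\begin{theorem}
\label{t_rigid}
Suppose that $\IE\xi=1/\lambda<\infty$ and that~$\xi$ is not exponential. Then there is a service time~$S$ with $\IE S=\infty$ and the following property. Of the two queues with service time~$S$, one with interarrival time~$\xi$ and the other with Poisson arrivals of rate~$\lambda$, one has $Y_t\to\infty$ a.s., while the other has $\liminf Y_t=0$ a.s.
\end{theorem}

\begin{proof}
We take $V=p_i$ on $(s_{i-1},s_i]$, where $s_0=0$, $p_1\leq\frac12$, $p_{i+1}\leq p_i/2$ and $s_i\geq s_{i-1}+1/p_i$. Then $\IE S=\infty$, and $d=0$ since~$S$ has an atom at~$0$. The rates below are defined and bounded on all of $(0,\infty)$, and for such a rate~$f$
\begin{equation}
\label{steps}
 \sup_{i\geq1}\frac{P_k(\Lambda_f(0,s_i))}{p_{i+1}}\leq g_k^f(0)
 \leq\frac1{p_1}+\sum_{i\geq1}\frac{P_k(\Lambda_f(0,s_i))}{p_{i+1}}.
\end{equation}

Suppose first that~$\xi$ has an exponential moment. The solution $\psi(p)$ of $(1-p)\IE e^{\psi\xi}=1$ is analytic near $p=0$, and it is not identically~$\lambda p$, since~$\xi$ is not exponential. So, for small~$p_1$, the difference $\psi(p)-\lambda p$ has a constant nonzero sign on $(0,p_1]$. Let $f<f'$ be the two rates $\psi(V)$ and~$\lambda V$, in increasing order. Given $p_1,\ldots,p_i$ and $s_1,\ldots,s_{i-1}$, choose $s_i\geq s_{i-1}+1/p_i$ so large that $a_i=e^{-\Lambda_f(0,s_i)}$ satisfies
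\begin{equation}
\label{choice}
 a_i\leq p_i,\qquad P_i(\Lambda_{f'}(0,s_i))\leq4^{-i}a_i,
\end{equation}
and put $p_{i+1}=2^{-i}a_i$. By~\eqref{steps}, $g_0^f(0)=\infty$, while $g_k^{f'}(0)<\infty$ for all~$k$. It remains to apply case~(d) of Theorem~\ref{t_main} to both queues.

If~$\xi$ has no exponential moment, then $\limsup_{s\to\infty}e^{\varepsilon s}G(s)=\infty$ for all $\varepsilon>0$. We can therefore achieve~\eqref{choice} with $f'=\lambda V$ and $a_i=G(s_i)$, and again put $p_{i+1}=2^{-i}a_i$. The Poisson queue has $Y_t\to\infty$, as before. For the other queue, $\IE u_0(\xi)\geq\IE[1/V(\xi)]\geq G(s_i)/p_{i+1}=2^i$ for all~$i$, so $\liminf Y_t=0$ by Lemma~\ref{l_dual}.
\end{proof}

In case~(d), the rates $V/m$ and~$\lambda V$ differ by a function with finite integral. So Theorem~\ref{t_rigid} also shows that the choice $\rho=V/m$ cannot work for all pairs of laws, and that some assumption like (a)--(c) is needed for it.

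\end{document}
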